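\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf E}
\newcommand{\EE}{\mathbb E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\Ly}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sq}[1]{\|#1\|^2}
\newcommand{\ds}[1]{\big[\,#1\,\big]}

\title{Sharp Rates for Variance Reduction with Gradient Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Memorization algorithms such as SAGA, $q$-SAGA and loopless SVRG correct each stochastic gradient with a table of $n$ past gradients, of which $q$ are refreshed per step on average. Hofmann, Lucchi, Lacoste-Julien and McWilliams proved a geometric rate $1-\rho$ for this whole family, with $1/\rho$ at least four times the condition number $\kappa$. Later analyses of the family keep this factor. We prove $1/\rho=(\sqrt\kappa+\sqrt{n/q+4})^2$ for every member. We then determine the best rate that the family can achieve on strongly convex summands, up to a factor that tends to one as $q$, $n/q$ and $\kappa$ grow. It is attained by $q$-SAGA, for which we extend the admissible step sizes from $1/(2L)$ to the optimal limit $1/L$. On ill-conditioned problems it is eight times the original guarantee.
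\end{abstract}

\section{Introduction}

We study the minimization of a finite sum,
\begin{align}
w^*=\arg\min_w f(w),\qquad f(w)=\frac1n\sum_{i=1}^n f_i(w),
\end{align}
where each $f_i$ is convex and has an $L$-Lipschitz gradient. We use one of two curvature assumptions:
\begin{center}
(A) $f$ is $\mu$-strongly convex;\qquad (B) every $f_i$ is $\mu$-strongly convex.
\end{center}
We write $\kappa=L/\mu$. In regularized risk minimization, (B) typically sees only the regularizer, whereas the weaker assumption (A) also lets $\mu$ account for curvature that comes from the data.

Hofmann et al.~\cite{hofmann} placed SAGA \cite{saga} and a loopless form of SVRG \cite{svrg} in a family of algorithms that refresh each stored gradient with probability $p=q/n$ per step. Their main theorem is posed under (B), but its proof needs only (A). It gives, for step sizes $\gamma<\frac1{4L}$, the contraction factor $1-\rho$ with
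\begin{align}
\rho=\min\Big\{\mu\gamma,\ p\,\frac{1-4\gamma L}{1-2\gamma L}\Big\},\qquad
\max_\gamma\rho=\rho^*(K):=\frac{2p}{1+K+\sqrt{1+K^2}},\quad K:=4p\kappa .
\label{eq:old}
\end{align}
The strongest later result that we know for the whole family is due to Morin and Giselsson \cite{morin}; see also \cite{murana}. It admits step sizes up to about $\frac1{2L}$, but its rates satisfy $\rho\le\mu\gamma(2-(4L-3\mu)\gamma)\le1/(4\kappa-3)$. For SAGA under (B), Hu, Seiler and Rantzer \cite[Corollary 3]{hu} obtain $\rho=\min\{2\mu\gamma-\frac{\gamma\mu^2}{(1-\gamma L)L},\,\frac{1-2\gamma L}{n(1-\gamma L)}\}$ for $\gamma\le\frac1{2L}$.

We improve on these results in three steps. First, under (A), we show that every memorization algorithm asymptotically matches the rate $2\mu\gamma$ of gradient descent at every step size $\gamma<\frac1{2L}$. This replaces $4\kappa$ by $\kappa$ in the leading term of $1/\rho$. Second, for $q$-SAGA with $q$ and $n/q$ large, we double the known range of step sizes. Under (B) we obtain, up to a factor $1-o(1)$,
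\begin{align}
\rho_\infty(\gamma):=\min\Big\{2\mu\gamma,\ p\,\frac{1-\gamma L}{1-\gamma L/2}\Big\},\qquad \gamma<\frac1L .
\label{eq:new}
\end{align}
On quadratic problems the same holds for any $q\ll n$ and any refresh rule that is independent of the sampled index. Third, we show that for large $\kappa$ and $n/q$ no memorization algorithm does better than \eqref{eq:new}. The optimal rate of the family is therefore asymptotically $\rho^*(K/8)$.

\section{Memorization Algorithms}

\subsection{Algorithms}

\begin{definition}[\cite{hofmann}]
A uniform $q$-memorization algorithm maintains an iterate $w$ and a memory $\alpha_1,\dots,\alpha_n$ with mean $\bar\alpha$. Each iteration draws a pair $(i,J)$ from a fixed distribution, independently of the past. The index $i$ is uniform on $\{1,\dots,n\}$, and the set $J$ satisfies $\Prob\{j\in J\}=p=q/n$ for all $j$. The update is
\begin{align}
w^+=w-\gamma\big(f_i'(w)-\alpha_i+\bar\alpha\big),\qquad
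\alpha_j^+=\begin{cases}f_j'(w)&\text{if }j\in J,\\ \alpha_j&\text{otherwise.}\end{cases}
\end{align}
\end{definition}

\paragraph{Examples}
The set $J$ may depend on $i$. SAGA takes $J=\{i\}$, and $\mathcal N$-SAGA takes a neighborhood of data points. Loopless SVRG takes all indices with probability $p$ and none otherwise. By \emph{$q$-SAGA} we mean any rule with $|J|=q$ for which the law of $(i,J)$ is invariant under permutations of the indices. This covers a uniform $q$-subset drawn independently of $i$, as well as $i$ together with $q-1$ random companions. Unlike in mini-batch SAGA, only one new gradient enters the update of $w$.

\paragraph{Rates}
We write $\E$ for the expectation over one step given the past, and $\EE$ for the full expectation. An algorithm \emph{attains the rate} $\rho\in(0,1)$ on a problem if $\EE\sq{w^t-w^*}=O((1-\rho)^t)$ from every initialization.

\subsection{Analysis}

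\paragraph{Recurrence of Iterates}
We assume (A) and translate the problem so that $w^*=0$. For tables $x=(x_1,\dots,x_n)$ of vectors we use the inner product $\ip x{x'}=\frac1n\sum_j\ip{x_j}{x_j'}$. We write $\bar x$ for the mean of $x$, identify vectors with constant tables, and set $\Pi x=x-\bar x$. Thus $\sq x=\sq{\Pi x}+\sq{\bar x}$. Define
\[
u_j=u_j(w):=f_j'(w)-f_j'(w^*),\qquad \beta_j:=\alpha_j-f_j'(w^*),\qquad \delta:=u-\beta,\qquad V:=\sq{\Pi\delta}.
\]
Then $\bar u=f'(w)$ and
\begin{align}
w^+=w-\gamma\bar u-\gamma(\Pi\delta)_i,\qquad \E(\Pi\delta)_i=0,\qquad \E\sq{(\Pi\delta)_i}=V .
\label{eq:rec}
\end{align}
Given a target rate $\rho$, we abbreviate $\Delta X:=\E X^+-(1-\rho)X$.

\paragraph{Fixed and Moving References}
The analyses in \cite{hofmann,morin,murana} bound $V$ by comparing $u$ and $\beta$ separately with their common limit $0$. This is wasteful when the iterates move slowly, because $u$ and $\beta$ are then much closer to each other than to $0$. We compare them with a moving average instead. For $\rho,\omega\in(0,1)$ let
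\begin{align}
\nu:=\rho+(1-\rho)\omega,\qquad k:=1-\rho/\nu,\qquad \sigma:=1+k(1-\omega).
\label{eq:par}
\end{align}
Let $\psi(w):=f(w)-f(w^*)-\frac1{2L}\sq{u(w)}$, which is nonnegative. Starting from zero, define
\begin{align}
m^+=(1-\nu)m+\nu k\,w,\qquad z^+=(1-\nu)z+\nu k\,u,\qquad \Psi^+=(1-\nu)\Psi+\nu k\,\psi(w).
\label{eq:avg}
\end{align}
These averages appear only in the analysis. The deviations from the reference $z$ are
\[
v:=u-z,\qquad b:=\beta-z .
\]

\paragraph{Lyapunov Function}
We sum the inequality for smooth convex functions over past iterates, with the weights in \eqref{eq:avg}. This device is a Zames--Falb multiplier, which Lessard, Recht and Packard \cite{lessard} adapted to the rates of deterministic methods. The function $\psi$ plays a similar role in \cite{cyrus}. Set
\[
y:=w-\frac{m-\gamma\bar z}{1-\rho},\qquad
\Phi:=\sq y+\frac{\gamma(1-\omega)^2}{\nu}\Big(\frac{2\Psi}{k}+\frac{\sq z}{(1-\rho)L}\Big)\ \ge0 .
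\]

\begin{lemma}\label{lem:iter}
With $c:=(1-\omega)^2(1-k)(\mu\gamma-\rho/\sigma)$, every step satisfies
\[
\Delta\Phi\le\gamma^2\big(V+\sq{\bar v}\big)-\frac\gamma L(1-\omega)^2\sigma\sq v-c\sq w .
\]
\end{lemma}

The Appendix contains the proofs of all statements. Since $\sigma$ can be close to $2$, Lemma~\ref{lem:iter} permits a rate close to $2\mu\gamma$ and still leaves nearly $\frac{2\gamma}L\sq v$ to pay for the variance. We track the memory as in \cite{saga,hofmann}, with a correction for the motion of $z$.

\begin{lemma}\label{lem:mem}
Let $\tau>1$ satisfy $(p-\rho)\tau^2\ge p+2\omega\tau$. Put $\lambda:=\omega/\tau$ and $d:=p-\rho-\lambda$. Then $d>0$, and
\[
H:=(1-\lambda)\Big(\sq b+\frac{\rho\,\sq z}{\lambda(1-\rho)}\Big)
\qquad\text{satisfies}\qquad
\Delta H\le d\big(\tau^2\sq v-\sq b\big).
\]
\end{lemma}

\paragraph{Convergence Analysis}
The two estimates combine into a contraction.

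\begin{lemma}\label{lem:lyap}
Suppose that $\rho,\omega\in(0,1)$ and $\tau>1$ satisfy
\begin{align}
\rho<\sigma\mu\gamma,\qquad \gamma L(1+\tau)^2\le(1-\omega)^2\sigma,\qquad (p-\rho)\tau^2\ge p+2\omega\tau .
\label{eq:cond}
\end{align}
Then $c>0$, and $\Ly:=\Phi+\gamma^2(1+1/\tau)H/d$ satisfies $\E\Ly^+\le(1-\rho)\Ly$ and $c\sq w\le\Ly$.
\end{lemma}

An explicit choice of parameters gives our first main result.

\begin{theorem}\label{thm:all}
Assume (A), and let $N:=n/q+4$ and $\theta\in(0,1)$. Every uniform $q$-memorization algorithm with step size $0<\gamma\le\frac{\theta^2}{(1+\theta)L}$ attains the rate
\[
\rho=\min\Big\{(1+\theta)\mu\gamma,\ \frac{(1-\theta)^2}{N}\Big\}.
\]
More precisely, $\EE\sq{w^t-w^*}\le C(1-\rho)^t\big(\sq{w^0-w^*}+\gamma^2\sq{\beta^0}\big)$, where $C$ depends only on $\theta$, $\mu\gamma$ and $q/n$.
\end{theorem}

\begin{corollary}\label{cor:opt}
For $\theta=\frac{\sqrt\kappa}{\sqrt\kappa+\sqrt N}$ and $\gamma=\frac{\theta^2}{(1+\theta)L}$, the rate satisfies $1/\rho=(\sqrt\kappa+\sqrt N)^2$.
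\end{corollary}

This is below $4\kappa-3$ whenever $\kappa\ge n/q+6$, so it improves on \cite{hofmann,morin} throughout that range. The gain does not require knowledge of $\mu$.

\begin{corollary}\label{cor:univ}
Fix $\gamma<\frac1{2L}$ and let $\theta_0\in(0,1)$ solve $\theta_0^2/(1+\theta_0)=\gamma L$. If $2\mu\gamma N\le(1-\theta_0)^2$, then every uniform $q$-memorization algorithm attains the rate $2\mu\gamma\big(1-\sqrt{\mu\gamma N/2}\big)$.
\end{corollary}

By Theorem~\ref{thm:low} below, no member of the family can guarantee more than $2\mu\gamma$. Corollary~\ref{cor:univ} is thus sharp as $\mu\to0$, for each algorithm and each step size below $\frac1{2L}$.

\section{Decorrelating Gradient Memory}

\subsection{Large Step Sizes}

The limit $\frac1{2L}$ comes from the factor $(1+\tau)^2$ in \eqref{eq:cond}, which allows $v$ and $b$ to point in opposite directions. If they were uncorrelated, the factor would be $1+\tau^2$. We make this precise in two settings:
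\begin{itemize}
\item[(S1)] the algorithm is $q$-SAGA, and the $f_i$ need not be quadratic;
\item[(S2)] $J$ is independent of $i$, and the $f_i$ are quadratic, as in ridge regression.
\end{itemize}
Let $\hat u^0=0$, $\hat u^+=(1-p)\hat u+pu$, and $e:=u-\hat u$. The table $\hat u$ is the memory one would get by refreshing a fraction $p$ of every entry. Correlations build up over many steps, so we work with the sums
\[
\ds X:=\sum_{t=0}^T(1-\rho)^{-t}\,\EE X^t .
\]
Here $O(1)$ denotes a quantity that is bounded uniformly in $T$.

\begin{lemma}\label{lem:dec}
For all $\epsilon,\eta\in(0,1)$ there is $q_0$ with the following property. Let $p\le\frac12$, $\gamma L\le1$, $0<\rho\le(1-\epsilon)p$ and $s:=1-\rho/p$. In setting (S1) with $q\ge q_0$, and in setting (S2) with any $q$,
\[
\ds{V+\sq{\bar e}}\le\Big(1+\frac1s+\eta\Big)\ds{\sq e}+O(1).
\]
\end{lemma}

In setting (S1), the proof exchanges one refreshed index for another and shows that the trajectory barely changes before the entry is overwritten again. This is a replace-one argument of the kind used for algorithmic stability \cite{bousquet,hardt}, applied to the refresh schedule instead of the data. It leads to our second main result.

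\begin{theorem}\label{thm:sharp}
For every $\epsilon\in(0,1)$ there is $q_0$, depending only on $\epsilon$, with the following property. Let $p\le\epsilon^3/10$ and $0<\gamma\le(1-\epsilon)/L$. In setting (S1) with $q\ge q_0$, and in setting (S2) with any $q$, the algorithm attains the rate
\begin{align*}
\rho&=(1-\epsilon)\min\Big\{2\mu\gamma,\ p\,\frac{1-\gamma L}{1-\gamma L/2}\Big\}&&\text{under (B)},\\
\rho&=(1-\epsilon)\min\Big\{\frac{2\mu\gamma}{1+\mu\gamma/p},\ p\,(1-\gamma L)\Big\}&&\text{under (A)}.
\end{align*}
\end{theorem}

\subsection{Lower Bound}

The next result holds for every refresh rule, including those in which $J$ depends on $i$.

\begin{theorem}\label{thm:low}
Suppose that a uniform $q$-memorization algorithm with step size $\gamma$ attains the rate $\rho$ on all one-dimensional quadratic problems that satisfy (B). Then $\rho\le2\mu\gamma$. Moreover, there is an absolute constant $C$ such that, if $q\ge1$ and $\eta:=p^{1/3}+\kappa^{-1/2}<1/C$, then
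\[
a':=(1-C\eta)\gamma L<1\qquad\text{and}\qquad \rho\le p\,\frac{1-a'}{1-a'/2}.
\]
\end{theorem}

Both branches of \eqref{eq:new} and the step size limit $1/L$ are therefore asymptotically exact.

\begin{corollary}\label{cor:minimax}
Let $\rho_{\rm opt}$ be the supremum of the rates that some uniform $q$-memorization algorithm, with some step size, attains on all problems satisfying (B). As $q$, $n/q$ and $\kappa$ tend to infinity,
\[
\rho_{\rm opt}=(1+o(1))\,\rho^*(K/8),
\]
and $q$-SAGA achieves this. If also $K\to\infty$, the same holds under (A), with $\rho_{\rm opt}=(2+o(1))/\kappa$.
\end{corollary}

\section{Comparison of Rates}

\paragraph{Ill-Conditioned Regime}
The table lists the leading terms for $\kappa\gg n/q\gg1$.
\begin{center}
\begin{tabular}{lllcc}
\toprule
Result&Algorithms&Assumption&Step size limit&Best $1/\rho$\\
\midrule
Hofmann et al.~\cite{hofmann}&all&(A)&$1/(4L)$&$4\kappa$\\
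Morin and Giselsson \cite{morin}&all&(A)&$1/(2L)$&$4\kappa$\\
Hu et al.~\cite{hu}&SAGA&(B)&$1/(2L)$&$\kappa$\\
Theorem~\ref{thm:all}&all&(A)&$1/(2L)$&$\kappa$\\
Theorem~\ref{thm:sharp}&(S1) with $q\gg1$, or (S2)&(A)&$1/L$&$\kappa/2$\\
\midrule
Theorem~\ref{thm:low} (lower bound)&all&(B)&$1/L$&$\kappa/2$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Big Data Regime}
For $\kappa\ll n/q$ the rate \eqref{eq:old} is already close to $p$, which is optimal to first order by Theorem~\ref{thm:low}. In this regime the earlier bounds have a better second-order term than Theorem~\ref{thm:all} and should be used in its place.

\paragraph{Asymptotics}
Theorem~\ref{thm:all} is explicit for all $n$ and $q$, and so is the condition for (S2) in Theorem~\ref{thm:sharp}. The result for (S1) is asymptotic: the error term in our proof decays like $q^{-1/12}$, so it gives no guarantee at moderate values such as $q=20$. As in \eqref{eq:old}, all rates count iterations and not gradient evaluations.

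\section{Conclusion}

Measuring gradients and memory against a moving average removes a factor of four from the leading term of the complexity bound for all memorization algorithms. When the refresh of a single entry has little influence on the trajectory, a further factor of two is available, and the resulting rate is asymptotically the best in the family. We have not characterized the refresh rules that tolerate all step sizes below $1/L$ on non-quadratic problems, nor determined how large $q$ must be for $q$-SAGA to come close to this limit.

\appendix
\section{Appendix}

We write $a:=\gamma L$. We use two standard facts \cite[Theorems 2.1.5 and 2.1.12]{nesterov}. If $g$ has an $L$-Lipschitz gradient and is $\mu'$-strongly convex with $\mu'\ge0$, then
\begin{align}
g(w')&\ge g(w)+\ip{g'(w)}{w'-w}+\tfrac1{2L}\sq{g'(w')-g'(w)},\label{eq:int}\\
\ip{g'(w)-g'(w')}{w-w'}&\ge\tfrac{\mu'L}{\mu'+L}\sq{w-w'}+\tfrac1{\mu'+L}\sq{g'(w)-g'(w')}.\label{eq:coco}
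\end{align}
We also use
\begin{align}
\sq{x+x'}\le\frac{\sq x}{1-\lambda}+\frac{\sq{x'}}{\lambda}\qquad(0<\lambda<1).
\label{eq:young}
\end{align}
The parameters in \eqref{eq:par} satisfy
\[
\nu k=(1-\rho)\omega,\qquad \nu(1-k)=\rho,\qquad 1-\nu=(1-\rho)(1-\omega),\qquad \nu\sigma=1-(1-\rho)(1-\omega)^2 .
\]
Hence $z^+=(1-\rho)(z+\omega v)$ and $m^+=(1-\rho)(m+\omega(w-m))$. Expanding squares gives
\begin{align}
\Delta\sq z&=(1-\rho)\nu\big(2k\ip zv+k\omega\sq v-(1-k)\sq z\big),\label{eq:z1}\\
(1-\rho)\sq{z^+-z}+\rho\,\Delta\sq z&=\sq{z^+-(1-\rho)z}=(1-\rho)^2\omega^2\sq v .\label{eq:z2}
\end{align}

\begin{proof}[\bf Proof of Lemma~\ref{lem:iter}]
Let $\chi:=\ip{\bar u}w-f(w)+f(w^*)-\frac1{2L}\sq u$, so that $\ip{\bar u}w=\psi(w)+\chi+\frac1L\sq u$. Average \eqref{eq:int} over the summands. Applied to $w$ and $w^*$ in both orders, this gives $\psi(w)\ge0$ and $\chi\ge0$. For a general point $w'$ it gives
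\[
\ip{\bar u}{w'}\le\tfrac1L\ip u{u(w')}+\psi(w')+\chi .
\]
We sum this over the past iterates $w'$ with the weights in \eqref{eq:avg}. They are nonnegative and add up to at most $k$, so $\ip{\bar u}m\le\frac1L\ip uz+\Psi+k\chi$. Strong convexity of $f$ gives $\chi\ge\frac\mu2\sq w-\frac1{2L}\sq u$. Therefore
\begin{align}
2\ip{\bar u}{w-m}
&\ge\frac{2\ip uv-(1-k)\sq u}{L}+2(\psi(w)-\Psi)+(1-k)\mu\sq w\nonumber\\
&=\frac\sigma L\sq v+\frac{\Delta\sq z}{(1-\rho)\nu L}+\frac{2\Delta\Psi}{\nu k}+(1-k)\mu\sq w .
\label{eq:zf}
\end{align}
The equality uses $u=z+v$, Eq.~\eqref{eq:z1}, and $\Delta\Psi=\nu k(\psi(w)-\Psi)$.

Next let $x:=w-m+\gamma\bar z=(1-\rho)y+\rho w$. By \eqref{eq:rec}, $y^+=(1-\omega)(x-\gamma\bar u)-\gamma(\Pi\delta)_i$, so
\[
\E\sq{y^+}=(1-\omega)^2\Big(\sq x-2\gamma\ip{\bar u}{w-m}+\gamma^2\sq{\bar v}-\gamma^2\sq{\bar z}\Big)+\gamma^2V .
\]
Eq.~\eqref{eq:young} with $\lambda=\nu\sigma$ gives $\sq x\le\frac{1-\rho}{(1-\omega)^2}\sq y+\frac{(1-k)\rho}\sigma\sq w$. Thus
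\[
\Delta\sq y\le(1-\omega)^2\Big(\frac{(1-k)\rho}{\sigma}\sq w-2\gamma\ip{\bar u}{w-m}\Big)+\gamma^2\big(V+\sq{\bar v}\big).
\]
Inserting \eqref{eq:zf} proves the claim.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:mem}]
The hypothesis says that $d\tau^2\ge p+\omega\tau$, so $d>0$. Each entry is refreshed with probability $p$, so $\E\sq{\beta^+-z}=(1-p)\sq b+p\sq v$. Applying \eqref{eq:young} to $b^+=(\beta^+-z)-(z^+-z)$ gives
\[
(1-\lambda)\E\sq{b^+}\le(1-p)\sq b+p\sq v+\frac{1-\lambda}\lambda\sq{z^+-z}.
\]
By \eqref{eq:z2}, $\sq{z^+-z}+\frac\rho{1-\rho}\Delta\sq z\le\omega^2\sq v$. Since $(1-\rho)(1-\lambda)\ge1-\rho-\lambda$ and $\omega^2/\lambda=\omega\tau$, we obtain
\[
\Delta H\le-d\sq b+(p+\omega\tau)\sq v\le d\big(\tau^2\sq v-\sq b\big).\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:lyap}]
The first condition gives $c>0$. As $\delta=v-b$,
\[
V+\sq{\bar v}=\sq{v-\Pi b}\le(1+\tau)\sq v+(1+1/\tau)\sq b .
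\]
Lemmas~\ref{lem:iter} and \ref{lem:mem} now yield
\[
\Delta\Ly\le\frac\gamma L\Big(a(1+\tau)^2-(1-\omega)^2\sigma\Big)\sq v-c\sq w\le-c\sq w .
\]
Both claims follow because $\Ly$ and $\Ly^+$ are nonnegative.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:all}]
Let $M:=1/p+2\ge3$, so that $N=M+2$, and choose
\[
\omega:=\frac{\theta(1-\theta)}{M},\qquad D:=1-(1+\theta)\omega,\qquad \tau:=\frac D\theta .
\]
Then
\begin{align}
D-\theta=(1-\theta)\Big(1-\frac{\theta(1+\theta)}M\Big)\ge(1-\theta)\Big(1-\frac2M\Big)=\frac{1-\theta}{pM},
\label{eq:D}
\end{align}
so $\tau>1$. We check the three conditions in \eqref{eq:cond}.

The inequality $\sigma>1+\theta$ is equivalent to
\[
\frac\rho{1-\rho}<\frac{\omega(1-\theta-\omega)}\theta=\frac{(1-\theta)^2}{M+\theta+\theta^2/(M-\theta)} .
\]
The left side is at most $(1-\theta)^2/(M+2-(1-\theta)^2)$. As $(1-\theta)^2+\theta\le1$ and $\theta^2/(M-\theta)\le\frac12$, the inequality holds. Hence $\rho\le(1+\theta)\mu\gamma<\sigma\mu\gamma$.

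Next, $1+\tau=(1+\theta)(1-\omega)/\theta$. Thus $a(1+\tau)^2\le(1+\theta)(1-\omega)^2\le\sigma(1-\omega)^2$.

After multiplication by $\theta^2$, the third condition reads $p(D^2-\theta^2)\ge\rho D^2+2\omega\theta D$. By \eqref{eq:D} and $D\le1$,
\[
p(D^2-\theta^2)\ge\frac{(1-\theta)D}{M}(1+\theta)\ge\frac{(1-\theta)D}M\big(1-\theta+2\theta^2\big)\ge\rho D^2+2\omega\theta D .
\]
Lemma~\ref{lem:lyap} gives $c\,\EE\sq{w^t}\le(1-\rho)^t\Ly^0$, and $\Ly^0\le\sq{w^0}+2\gamma^2\sq{\beta^0}/d$.
\end{proof}

\begin{proof}[\bf Proof of Corollaries~\ref{cor:opt} and \ref{cor:univ}]
In Corollary~\ref{cor:opt}, the two terms of the minimum are $\theta^2/\kappa$ and $(1-\theta)^2/N$, and both equal $(\sqrt\kappa+\sqrt N)^{-2}$. In Corollary~\ref{cor:univ}, take $\theta=1-\sqrt{2\mu\gamma N}\ge\theta_0$. The step size is admissible because $\theta^2/(1+\theta)$ is increasing, and the minimum equals $(1+\theta)\mu\gamma$.
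\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:dec}]
For a nonnegative process $X$, telescoping gives
\begin{align}
\ds{\Delta X}\ge-X^0 .
\label{eq:tel}
\end{align}

\emph{Step 1: the fluctuation of the memory.} Let $\zeta:=\beta-\hat u$, so that $\delta=e-\zeta$. Then
\[
\zeta^+=(1-p)\zeta+\xi,\qquad \xi_j:=(\mathbf 1\{j\in J\}-p)\,\delta_j .
\]
As $\E\xi=0$, we have $\Delta\sq\zeta=-p(1-p+s)\sq\zeta+p(1-p)\sq\delta$. Since $1-p+s\ge(1-p)(1+s)$, Eq.~\eqref{eq:tel} gives
\begin{align}
\ds{\sq\zeta}\le\frac1{1+s}\ds{\sq\delta}+O(1).
\label{eq:zeta}
\end{align}

\emph{Step 2: the influence of one refresh.} Let $x$ be either $e$ or the constant table $\bar e$. We claim that for $r\ge0$ and $l\ge1$,
\begin{align}
\big|\EE\ip{x^{r+l}}{\xi^r}\big|\le
\begin{cases}8p\,q^{-1/2}(1+5p)^{(l-1)/2}\,\EE\sq{\delta^r}&\text{in (S1)},\\ 0&\text{in (S2)}.\end{cases}
\label{eq:infl}
\end{align}
Throughout this step we condition on the history before the draw $(i,J)$ of iteration $r$, and we write $\delta=\delta^r$.

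In (S2), the index $i$ remains uniform given $J$. The conditional mean of $w^{t}$ given $J$ is therefore $(I-\gamma f'')^{t-r}w^r$ for $t\ge r$. As $x^{r+l}$ is linear in the iterates, its conditional mean does not depend on $J$. Since $\xi^r$ is a centered function of $J$, the claim follows.

In (S1), fix $j$. We have
\begin{align}
\EE\big((\mathbf 1\{j\in J\}-p)\,x_j^{r+l}\big)=p(1-p)\Big(\EE(x_j^{r+l}\mid j\in J)-\EE(x_j^{r+l}\mid j\notin J)\Big).
\label{eq:diff}
\end{align}
We couple the two conditional laws. Draw $(i,J)$ conditioned on $j\in J$, draw $j'$ uniformly outside $J$, and apply the transposition of $j$ and $j'$ to $(i,J)$. By permutation invariance, a given pair $(\tilde\imath,\tilde J)$ with $j\notin\tilde J$ results with probability
\[
\sum_{j'\in\tilde J}\frac{\Prob\{(\tilde\imath,\tilde J)\}}{p(n-q)}=\frac{\Prob\{(\tilde\imath,\tilde J)\}}{1-p},
\]
which is its probability conditioned on $j\notin J$. Run the algorithm once with each of the two pairs, using common draws afterwards. Let $d_w,d_u,d_\beta$ be the differences of $w,u,\beta$ between the runs, and let $R:=\sq{d_w}+\frac{\gamma^2}{2p}\sq{d_\beta}$.

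At time $r+1$ the memories differ only in entries $j$ and $j'$, by $\delta_j$ and $-\delta_{j'}$. The iterates differ only if $i\in\{j,j'\}$, and then by $\pm\gamma(\delta_j-\delta_{j'})$. By symmetry, this event has probability at most $\frac1q+\frac1{n-q}\le\frac2q$ given $(J,j')$. Also by symmetry, $j'$ is uniform on the indices other than $j$. With $S_j:=\sq{\delta_j}+2\sq\delta$ we get
\[
\EE R^{r+1}\le\Big(\frac4q+\frac1{2q}\Big)\gamma^2\,\EE\big(\sq{\delta_j}+\sq{\delta_{j'}}\big)\le\frac{9\gamma^2S_j}{2q}.
\]
In later steps, \eqref{eq:coco} with $\mu'=0$ and $\gamma L\le1$ gives $\ip{\bar d_u}{d_w}\ge\gamma\sq{d_u}$. Hence
\begin{align*}
\E\sq{d_w^+}&=\sq{d_w}-2\gamma\ip{\bar d_u}{d_w}+\gamma^2\sq{d_u-\Pi d_\beta}\le\sq{d_w}-\tfrac12\gamma^2\sq{d_u}+3\gamma^2\sq{d_\beta},\\
\E\sq{d_\beta^+}&=(1-p)\sq{d_\beta}+p\sq{d_u},
\end{align*}
where we used \eqref{eq:young} with $\lambda=\frac13$. Thus $\E R^+\le R+\frac52\gamma^2\sq{d_\beta}\le(1+5p)R$.

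The vector $x_j^{r+l}$ is a linear combination of values of an $L$-Lipschitz map ($u_j$ or $\bar u$) at $w^0,\dots,w^{r+l}$. The absolute values of the coefficients sum to at most $2$. So the norm of \eqref{eq:diff} is at most
\[
2pL\Big((1+5p)^{l-1}\,\frac{9\gamma^2S_j}{2q}\Big)^{1/2}\le p\,(1+5p)^{(l-1)/2}\sqrt{18S_j/q}.
\]
Take the inner product with $\delta_j$ and average over $j$. As $\frac1n\sum_j\|\delta_j\|\sqrt{S_j}\le\sqrt3\sq\delta$ and $\sqrt{54}<8$, averaging over the history proves \eqref{eq:infl}.

\emph{Step 3: summation.} Fix an integer $\ell\ge1$. For $t\ge\ell$,
\[
\zeta^t=(1-p)^\ell\zeta^{t-\ell}+\sum_{l=1}^\ell(1-p)^{l-1}\xi^{t-l}.
\]
The times $t<\ell$ contribute $O(1)$ to $\ds{\ip x\zeta}$. Since $(1-p)^\ell(1-\rho)^{-\ell/2}\le\exp(-p\ell/2)$ and $\|x\|\le\|e\|$, the terms with $\zeta^{t-\ell}$ contribute at most
\[
\tfrac12\exp(-p\ell/2)\big(\ds{\sq e}+\ds{\sq\zeta}\big)
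\]
in absolute value. The remaining terms vanish in (S2). In (S1) we use \eqref{eq:infl} and $(1-p)^{l-1}(1-\rho)^{-l}\le2$ to bound them by
\[
\frac{16p}{\sqrt q}\sum_{l=0}^{\ell-1}\exp(5pl/2)\ds{\sq\delta}\le\frac{32}{5\sqrt q}\exp(5p\ell/2)\ds{\sq\delta}.
\]
Together with \eqref{eq:zeta}, this shows
\begin{align}
\big|\ds{\ip x\zeta}\big|\le\eta_0\big(\ds{\sq e}+\ds{\sq\delta}\big)+O(1),\qquad x\in\{e,\bar e\}.
\label{eq:cross}
\end{align}
In (S2), any $\eta_0>0$ is reached by taking $\ell$ large. In (S1) with $q\ge2$, the choice $\ell=\lceil\ln q/(6p)\rceil$ gives $\eta_0=23q^{-1/12}$.

\emph{Step 4: conclusion.} Expand $\sq\delta=\sq e+\sq\zeta-2\ip e\zeta$. By \eqref{eq:zeta} and \eqref{eq:cross},
\[
\Big(\frac s{1+s}-2\eta_0\Big)\ds{\sq\delta}\le(1+2\eta_0)\ds{\sq e}+O(1).
\]
Moreover $V+\sq{\bar e}=\sq\delta-\sq{\bar e-\bar\zeta}+\sq{\bar e}\le\sq\delta+2\ip{\bar e}\zeta$. For $\eta_0<\epsilon/4$, another use of \eqref{eq:cross} gives
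\[
\ds{V+\sq{\bar e}}\le\Big(\frac{(1+2\eta_0)^2}{s/(1+s)-2\eta_0}+2\eta_0\Big)\ds{\sq e}+O(1).
\]
As $\eta_0\to0$, the factor tends to $1+1/s$ uniformly in $s\in[\epsilon,1]$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:sharp}]
In both cases $\rho\le(1-\epsilon)p$, so $s\ge\epsilon$. We apply Lemma~\ref{lem:dec} with $\eta=\epsilon^2/2$ and put
\[
\Gamma:=\frac{1+1/s+\eta}{1-p}\le\frac6\epsilon .
\]
The lemma states that $\ds V\le(1-p)\Gamma\ds{\sq{\Pi e}}+((1-p)\Gamma-1)\ds{\sq{\bar e}}+O(1)$. Consequently, if a sequence of tables $x$ satisfies
\begin{align}
(1-p)\ds{\sq{\Pi e}}\le\ds{\sq{\Pi x}}\qquad\text{and}\qquad(1-p)\ds{\sq{\bar e}}\le\ds{\sq{\bar x}},
\label{eq:dom}
\end{align}
then
\begin{align}
\ds{V+\sq{\bar x}}\le\Gamma\ds{\sq x}+O(1).
\label{eq:var}
\end{align}
In each case we show that $\ds{\sq w}=O(1)$, which implies that the rate $\rho$ is attained.

\emph{Assumption (B).} From $u=\hat u+e$ and $\hat u^+=\hat u+pe$ we get
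\[
p\sq u-\Delta\sq{\hat u}=(p-\rho)\sq{\hat u}+p(1-p)\sq e .
\]
By linearity the same identity holds for the centered tables and for the means. With \eqref{eq:tel} and $\hat u^0=0$, this proves \eqref{eq:dom} for $x=u$.

Let $s_0:=a/(2-a)$, so that $1-s_0=\frac{1-a}{1-a/2}$. Then $s-s_0\ge\epsilon(1-s_0)$, and hence
\[
a\Big(1+\frac1s\Big)=2-(2-a)\frac{s-s_0}s\le2-2\epsilon(1-a)\le2-2\epsilon^2 .
\]
Let $\mu':=\rho_\infty(\gamma)/(2\gamma)\le\mu$ and $h:=\gamma\Gamma/2$. As $\gamma\mu'\le p/2$ and $p\le\epsilon^3/10$,
\[
2h\mu'\le\frac{3p}\epsilon<2\epsilon,\qquad 2h(L+\mu')\le\frac{2-\epsilon^2}{1-p}+\frac{3p}\epsilon\le2-\epsilon^2+\frac{7p}\epsilon\le2 .
\]
Every $f_j$ is $\mu'$-strongly convex. Average \eqref{eq:coco} over the summands at the points $w,w^*$. Combine the result, with weight $h(L+\mu')\le1$, with the inequality $\ip{\bar u}w\ge\mu'\sq w$. This gives
\[
\ip{\bar u}w\ge\mu'(1-h\mu')\sq w+h\sq u .
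\]
By \eqref{eq:rec} and $\rho=2(1-\epsilon)\gamma\mu'$,
\begin{align*}
\Delta\sq w&=\rho\sq w-2\gamma\ip{\bar u}w+\gamma^2\big(V+\sq{\bar u}\big)\\
&\le-2\gamma\mu'(\epsilon-h\mu')\sq w+\gamma^2\big(V+\sq{\bar u}-\Gamma\sq u\big).
\end{align*}
Summing and using \eqref{eq:tel} and \eqref{eq:var} gives $\ds{\sq w}=O(1)$.

\emph{Assumption (A).} We use Lemma~\ref{lem:iter} with $\omega=(p-\rho)/(1-\rho)\le p$. Then $\nu=p$, $k=s$, $z=s\hat u$ and $\sigma\ge(1-p)(1+s)$. Since $z^+-z=(1-\rho)\omega e$, Eqs.~\eqref{eq:z2} and \eqref{eq:tel} give $(1-\rho)\ds{\sq e}\le\ds{\sq v}$. Again this holds separately for centered tables and for means, so \eqref{eq:dom} holds for $x=v$.

The number $\rho_1:=2\mu\gamma/(1+\mu\gamma/p)$ satisfies $\rho_1=\mu\gamma(2-\rho_1/p)\le(1+s)\mu\gamma$. Thus $\rho\le(1-\epsilon)(1+s)\mu\gamma<\sigma\mu\gamma$, and $c>0$. Moreover $s\ge a+\epsilon(1-a)\ge a+\epsilon^2$, so $a/s\le1-\epsilon^2$. As $(1-p)^4\ge1-\epsilon^2/2$,
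\[
a\Gamma\le\frac{(1-\epsilon^2/2)(1+s)}{1-p}\le(1-p)^3(1+s)\le(1-\omega)^2\sigma .
\]
Summing Lemma~\ref{lem:iter} and using \eqref{eq:tel} and \eqref{eq:var} gives $c\ds{\sq w}=O(1)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:low}]
We use problems $f_j(w)=\frac12\lambda_jw^2$ with $\lambda_j\in\{\mu,L\}$, started at $w^0=1$ and $\alpha^0=0$. If all $\lambda_j$ equal $\lambda$, then $\EE w^t=(1-\gamma\lambda)^t$, so $(1-\gamma\lambda)^2\le1-\rho$. Taking $\lambda=\mu$ gives $\rho\le2\mu\gamma$, and taking $\lambda=L$ gives $a<2$.

For the second claim we may take $\eta$ as small as needed by enlarging $C$. All constants in $O(\eta)$ below are absolute. Since $1/n\le p\le\eta$, there is an index set $I$ of size $\pi n$ with $\eta\le\pi\le2\eta$. Let $\lambda_j=L$ on $I$ and $\lambda_j=\mu$ elsewhere. As $\mu/L\le\eta^2$, the mean curvature $\bar\lambda$ satisfies
\[
a\pi\le\gamma\bar\lambda\le a\pi(1+\eta)\le1 .
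\]
Write $\alpha_j=\lambda_j\phi_j$. Thus $\phi_j$ is the point of the last refresh, $\phi_j^0=0$, and $\delta_j=\lambda_j(w-\phi_j)$. Let $\phi_I$ and $D$ be the averages of $\phi_j$ and $(w-\phi_j)^2$ over $j\in I$.

Fix $0<\rho'<\min\{\rho,p\}$ and put $s:=1-\rho'/p$. In this proof $\ds\cdot$ denotes the infinite sum with weights $(1-\rho')^{-t}$. Then $X:=\ds{w^2}$ is finite and positive. From $\E(\phi_j^+)^2=(1-p)\phi_j^2+pw^2$ we get $\ds{\phi_j^2}=X/s$. With $R:=(1+1/s)X$ we have $\ds{(w-\phi_j)^2}\le2R$, so all sums below converge absolutely. We claim that
\begin{align}
(1-C\eta)\,a\,(1+1/s)\le2 .
\label{eq:claim}
\end{align}
This is clear if $a(1+1/s)\le2$, so assume $X<aR/2$.

Summing $\E(w^+)^2=(1-\gamma\bar\lambda)^2w^2+\gamma^2V$ gives
\begin{align}
\gamma^2\ds V\le2\gamma\bar\lambda X\le2a\pi(1+\eta)X .
\label{eq:energy}
\end{align}
Next, $V=\sq\delta-\bar\delta^2$. Splitting $\bar\delta$ into its parts inside and outside $I$ gives $\ds{\bar\delta^2}\le4(\pi^2L^2+\mu^2)R$. With $Y:=\ds{w\phi_I}$ we have $\ds D=R-2Y$. Hence
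\begin{align}
\pi L^2\big(R-2Y-O(\eta)R\big)\le\ds V\le2(\pi L^2+\mu^2)R\le4\pi L^2R .
\label{eq:V}
\end{align}
It remains to bound $Y$. Given the past, $w^+$ has variance $\gamma^2V$. By Jensen's inequality, $\phi_I^+$ has variance at most $\E(\phi_I^+-\phi_I)^2\le pD$. Whatever the dependence between $i$ and $J$, it follows that
\[
\Big|\E(w^+\phi_I^+)-(1-\gamma\bar\lambda)\big((1-p)w\phi_I+pw^2\big)\Big|\le\gamma\sqrt{pVD}.
\]
We sum this, using $w^0\phi_I^0=0$ and $1-\rho'-(1-\gamma\bar\lambda)(1-p)\ge\gamma\bar\lambda(1-p)\ge a\pi/2$. By the Cauchy--Schwarz inequality,
\[
\frac{a\pi}2|Y|\le pX+\gamma\sqrt{p\ds V\ds D}\le aR\Big(\frac p2+\sqrt{8p\pi}\Big).
\]
Since $p/\pi\le\eta^2$, we get $|Y|=O(\eta)R$. Now \eqref{eq:energy} and \eqref{eq:V} give $a(1-O(\eta))R\le2(1+\eta)X$, which proves \eqref{eq:claim}.

As $s<1$, Eq.~\eqref{eq:claim} implies $a'<1$ and $\rho'\le p\frac{1-a'}{1-a'/2}$. This bound is strictly less than $p$, so letting $\rho'\uparrow\min\{\rho,p\}$ shows that it holds for $\rho$.
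\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:minimax}]
With $K':=K/8=p\kappa/2$ we have $\rho_\infty=p\min\{a/K',\frac{1-a}{1-a/2}\}$. The first term increases in $a$ and the second decreases. They meet at $a^*=2K'/(1+K'+\sqrt{1+K'^2})<1$, where $\rho_\infty=\rho^*(K')$.

Theorem~\ref{thm:low} therefore gives $\rho_{\rm opt}\le\rho^*(K')/(1-C\eta)$, and $\eta\to0$. For fixed $\epsilon$ and all sufficiently large $q$ and $n/q$, Theorem~\ref{thm:sharp} with $a=(1-\epsilon)a^*$ shows that $q$-SAGA attains $(1-\epsilon)^2\rho^*(K')$. As $\epsilon$ is arbitrary, the first claim follows.

The upper bound on $\rho_{\rm opt}$ also holds under (A), and $\rho^*(K')=(2+o(1))/\kappa$ as $K\to\infty$. In this limit $\mu\gamma/p\to0$, so Theorem~\ref{thm:sharp} with $a=1-\epsilon$ gives the rate $(1-\epsilon)^2(2-o(1))/\kappa$ under (A).
\end{proof}

\end{document}
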